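# A Sharp Sparsity Threshold for Learning the Dimension and Covariate Effects of Network Eigenmodels with Bounded, Nonsingular Latent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for choosing the dimension of a latent space network model usually rest on estimating the latent positions, which cannot be done consistently when degrees are bounded. We show that the positions are not needed. We study sparse generalized linear network eigenmodels for binary and count edges with logit, complementary log-log, or log links. Nodes are independent and identically distributed, and the dyadic covariates are non-collinear functions of observed node attributes. The latent positions are bounded and centered, and have an absolutely continuous component given the attributes, uniformly in their value. Their law is otherwise unknown and may depend on the attributes. We prove that the frequencies of trees determine the latent dimension, the covariate effects, and the absolute eigenvalues. No eigenvalue gap or Kesten–Stigum condition is required. Over this class, the dimension and the covariate effects can be estimated consistently if and only if the average degree of the $n$-node network is at least $n^{-o(1)}$. For logistic edges, finitely many attribute values, and average degree $n^{\pm o(1)}$, we also give nonparametric priors on compact subclasses whose posteriors concentrate on the exact dimension.

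*Keywords:* Identifiability; Model Selection; Network Latent Space Model; Sparse Network.

## 1 Introduction

Regression for network data must allow for dependence between edges that the covariates do not explain. The eigenmodel of Hoff (2008) does so by adding a bilinear function of unobserved node positions to the linear predictor. Loyal and Chen (2023) developed this idea into generalized linear network eigenmodels (GLNEMs), with a sum-to-zero constraint on the positions. They asked how to learn the latent dimension $d$, and how to learn the covariate effects $\beta$ when $d$ is unknown. Their main theorem bounds the posterior dimension by a multiple of the truth. It assumes a bounded linear predictor, which makes binary networks dense.

Later guarantees also need informative neighborhoods. For dense logistic eigenmodels, Wang and Wang (2026) show that a cross-validation rule does not underestimate $d$. Likelihood theory proceeds through consistent estimates of the positions (Ma, Ma, and Yuan, 2020; Li et al., 2023). Spectral rules for sparse block models count outlying eigenvalues (Le and Levina, 2022; Hwang et al., 2024). At bounded degree, these outliers come from directions above the Kesten–Stigum threshold (Dong and McKenzie, 2026). Below that threshold, a symmetric two-block model cannot be consistently distinguished from a network with no latent structure (Mossel, Neeman, and Sly, 2015). The dimension of a sparse random geometric graph can be learned (Atamanchuk, Devroye, and Lugosi, 2024), but such graphs have many triangles, whereas a bounded-degree eigenmodel has $O_P(1)$.

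The position for covariate effects is similar. Graham (2017) handles sparse networks with additive node effects. With latent homophily that is correlated with the covariates, existing methods compare or cluster the nodes' connection patterns, which requires growing degrees (Ma, Su, and Zhang, 2022; Zeleneev, 2026).

This article solves both problems at every constant average degree, including degrees too small for a giant component. We assume independent and identically distributed nodes, non-collinear covariates built from node attributes, and a link with an exponential lower tail. The latent positions must be bounded and centered and must have an absolutely continuous component given the attributes. That component may have arbitrarily small mass. Within this class, tree frequencies determine $d$, $\beta$, and the absolute eigenvalues (Theorem 1). These quantities can be estimated consistently when the average degree is at least $n^{-o(1)}$ (Theorem 2). At polynomially small degree, neither $d$ nor $\beta$ can be (Theorem 4). Theorem 3 is a Bayesian counterpart for logistic edges, finitely many attribute values, and compact parameter classes. To our knowledge, these are the first bounded-degree guarantees for either problem with an unknown continuous latent distribution.

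The closest earlier work is Bickel, Chen, and Levina (2011). They show that tree frequencies are estimable at bounded degree. They also show that these frequencies identify a kernel whose eigenvalues are simple and whose eigenfunctions all have nonzero mean. Sogan and Rebafka (2026) use a similar condition. It fails for every latent law that is symmetric about the origin, and for general kernels some restriction is unavoidable: trees determine a kernel only up to *fractional isomorphism* (Grebík and Rocha, 2022).

Our main step shows that fractional isomorphism is rigid for eigenmodels. The kernel linking two fractionally isomorphic eigenmodels extends to an entire function, and its value at the origin identifies $\beta$. The extension then transports the isomorphism from the latent laws to all their convolution powers. Because the positions are centered, the supports of these powers fill the latent space, and this exposes its dimension.

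Section 2 presents the model and the identifiability theorem. Section 3 defines an estimator and a prior, Section 4 states their guarantees and the lower bound, and Section 5 discusses limitations. The proofs are in the supplement.

## 2 Sparse Generalized Linear Network Eigenmodels

We write $\|\cdot\|$ for the Euclidean norm, $W_1$ for the Wasserstein distance, and $F^{*r}$ for the $r$-fold convolution of $F$. A measure is *nonsingular* if its absolutely continuous part is nonzero. We allow $d=0$, with $\mathbb R^0$ a single point of Lebesgue measure one.

### 2.1 Model Description

Node $i$ has an observed attribute $A_i$ in a compact set $\mathcal A\subset[0,1]^q$ and a latent position $Z_i\in\mathbb R^d$. The pairs $(A_i,Z_i)$ are independent with unknown law $F$, and $G$ denotes the law of $A_i$. Let $x:\mathcal A^2\to\mathbb R^p$ be known, continuous, and symmetric. Given the nodes, the edges $Y_{ij}=Y_{ji}$, $i<j$, are independent with

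$$
g\big(\mathbb E[Y_{ij}\mid A_{1:n},Z_{1:n}]\big)=\alpha_n+\beta^\top x(A_i,A_j)+Z_i^\top\Lambda Z_j. \tag{1}
$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ has nonzero entries of either sign. The parameter $\theta=(d,\beta,\Lambda,F)$ is fixed, and the data are $(A_{1:n},Y)$. The intercept is unknown and satisfies $\rho_n=e^{\alpha_n}\to0$. The expected degree is then of order $D_n=n\rho_n$.

Throughout, the edges are either Bernoulli with a logit or complementary log-log link, or Poisson or negative binomial (with fixed dispersion) with a log link. In each case, an edge with linear predictor $\eta\to-\infty$ satisfies

$$
\mathbb EY=e^\eta+O(e^{2\eta}),\qquad \mathbb EY^2=O(e^\eta),\qquad d_{\rm TV}\{Y,\operatorname{Bernoulli}(e^\eta)\}=O(e^{2\eta}). \tag{2}
$$

### 2.2 Parameter Identifiability from Trees

Let $\Theta$ be the set of parameters satisfying three assumptions.

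**Assumption 1** (Bounded, centered positions). $Z_1$ is bounded, $\mathbb EZ_1=0$, and $\operatorname{Cov}(Z_1)=I_d$.

**Assumption 2** (No collinearity). $\operatorname{Cov}\{x(A_1,A_2)\}$ is positive definite.

**Assumption 3** (Absolutely continuous component). For some $M<\infty$ there is a measurable function $0\le u\le M$ such that $F(da,dz)\ge u(a,z)\,G(da)\,dz$ and $\int u(a,z)\,dz\ge1/M$ for $G$-almost every $a$.

The moment conditions in Assumption 1 are population versions of the constraints $U^\top\mathbf 1_n=0$ and $U^\top U=I_d$ of Loyal and Chen, with rows $Z_i/\sqrt n$ and eigenvalues $n\lambda_h$. For finite $\mathcal A$, Assumption 3 says only that each conditional law $F_a$ of $Z_1$ given $A_1=a$ is nonsingular. The support need not be connected or contain the origin. The positions may be correlated with the attributes.

A *marked tree* $T$ is a finite tree with a monomial $\varphi_v$ on $[0,1]^q$ attached to each vertex $v$. It has $e(T)$ edges. Let $\mathbb T_k$ be the finite set of marked trees with $e(T)+\sum_v\deg\varphi_v\le k$. Let $T_1$ be a single edge with constant marks. Define

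$$
s_\theta(T)=\mathbb E\Big[\prod_{v}\varphi_v(A_v)\prod_{uv\in T}e^{\beta^\top x(A_u,A_v)+Z_u^\top\Lambda Z_v}\Big],\qquad t_\theta(T)=\frac{s_\theta(T)}{s_\theta(T_1)^{e(T)}}.
$$

The normalization in $t_\theta$ removes the unknown intercept.

**Theorem 1** (Trees Determine the Dimension and the Covariate Effects). *Let $\theta,\theta'\in\Theta$ satisfy $t_\theta(T)=t_{\theta'}(T)$ for every marked tree $T$. Then $\beta=\beta'$, $d=d'$, and the multisets $\{|\lambda_h|\}$ and $\{|\lambda'_h|\}$ coincide. The residual effect $Z_1^\top\Lambda Z_2$ also has the same distribution under both parameters.*

Two examples show the limits of this statement.

**Example 1** (Singular positions). Append to $Z_i$ an independent uniform sign with eigenvalue $\lambda$. This multiplies $s_\theta(T)$ by $(\cosh\lambda)^{e(T)}$, so $t_\theta$ is unchanged although $d$ increases. Thus Assumption 3 cannot be dropped. Starting from $d=0$ and $\beta=0$, this construction gives the symmetric two-block model.

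**Example 2** (Signs). Suppose $F$ is invariant under reflection of the $h$-th latent coordinate. Trees are bipartite, so reflecting that coordinate on one side shows that $\lambda_h$ and $-\lambda_h$ give the same $t_\theta$. The absolute values in Theorem 1 are therefore necessary.

## 3 An Estimator and a Prior for Dimension Selection

### 3.1 Matching Tree Frequencies

For a positive integer $M$, let $\Theta_M\subset\Theta$ consist of the parameters that satisfy Assumption 3 with this $M$ and have

$$
d\le M,\quad \|\beta\|\le M,\quad M^{-1}\le|\lambda_h|\le M,\quad \|Z_1\|\le M\ \text{a.s.},\quad \operatorname{Cov}\{x(A_1,A_2)\}\succeq M^{-1}I_p.
$$

These sets increase to $\Theta$. Let $\bar Y$ be the mean edge value. Define $\hat t(T)$ as the average, over injective maps $\iota$ from the vertices of $T$ to the nodes, of

$$
\prod_v\varphi_v(A_{\iota(v)})\prod_{uv\in T}\frac{Y_{\iota(u)\iota(v)}}{\bar Y}. \tag{3}
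$$

The estimator is constructed in three steps.

1. Set $\hat k=\big\lfloor\{\log(1/\bar Y)/\log(e+1/(n\bar Y))\}^{1/2}\big\rfloor$.
2. Find the smallest $M$ for which some $\theta\in\Theta_M$ satisfies $\max_{T\in\mathbb T_{\hat k}}|t_\theta(T)-\hat t(T)|\le1/\hat k$.
3. Let $\hat\theta$ be a measurable choice of such a $\theta$.

If a step is undefined, return an arbitrary value. No knowledge of $\rho_n$ or of the bounds in the assumptions is used. Searching through increasing closed classes is a standard device in the theory of discernible hypotheses (Dembo and Peres, 1994).

### 3.2 A Prior over Latent Distributions

Suppose $\mathcal A$ is finite and fix $M$. Give the intercept a $N(0,\sigma^2)$ prior, and independently draw $\theta$ from a prior $\Pi$ on $\Theta_M$. We need the following condition at the true parameter $\theta_0$.

**Condition 1** (Prior mass). For some $L>0$ and all small $\epsilon>0$,

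$$
\Pi\{d=d_0,\ \|\beta-\beta_0\|+\|\Lambda-\Lambda_0\|+W_1(F,F_0)\le\epsilon\}\ge\exp(-\epsilon^{-L}).
$$

One prior can satisfy this condition at every $\theta_0\in\Theta_M$. First draw $d$ from any law charging each dimension that occurs in $\Theta_M$, such as the law induced on those dimensions by the spike-and-slab process of Loyal and Chen. Next draw $j\ge1$ with probability $2^{-j}$. Finally, draw $\theta$ uniformly from a minimal $2^{-j}$-net of the $d$-dimensional part of $\Theta_M$. The logarithm of the size of this net is at most polynomial in $2^j$, which gives Condition 1.

## 4 Theoretical Results on Dimension Selection

Let $\mathbb P_0$ and $\mathbb E_0$ refer to model (1) with parameter $\theta_0$. For $\delta>0$, let $\mathcal N_\delta$ be the set of parameters with $d=d_0$ and $\|\beta-\beta_0\|<\delta$ whose ordered absolute eigenvalues each differ from those of $\theta_0$ by less than $\delta$.

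**Theorem 2** (Consistency at Any Constant Degree and Below). *Suppose $\theta_0\in\Theta$, $\rho_n\to0$, and*

$$
\liminf_{n\to\infty}\frac{\log D_n}{\log n}\ge0. \tag{4}
$$

*Then $\mathbb P_0(\hat\theta\in\mathcal N_\delta)\to1$ for every $\delta>0$. In particular, $\mathbb P_0(\hat d=d_0)\to1$.*

**Theorem 3** (The Posterior Concentrates on the Exact Dimension). *Suppose the edges are Bernoulli with a logit link, $\mathcal A$ is finite, $\theta_0\in\Theta_M$, and $|\log D_n|=o(\log n)$. For a prior as in Section 3.2 satisfying Condition 1,*

$$
\mathbb E_0\,\Pi(\mathcal N_\delta\mid A_{1:n},Y)\to1\qquad\text{for every }\delta>0.
$$

At polynomially small degree, a network contains only trees of bounded size. The next result shows that no bounded size suffices.

**Theorem 4** (Impossibility at Polynomially Small Degree). *Suppose $\Theta$ is nonempty and fix $\epsilon>0$. There is a ball $\mathcal B$ around $0\in\mathbb R^p$ with the following property. For every $d\ge1$ and $\beta\in\mathcal B$ there is a parameter $\theta_{d,\beta}\in\Theta$, with that dimension and coefficient, such that the total variation distance between the laws of the data under any two of these parameters tends to zero along any sequence with $D_n\le n^{-\epsilon}$.*

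Theorems 2 and 4 together locate the threshold.

**Corollary 1.** *Suppose $\Theta$ is nonempty and $\rho_n\to0$. An estimator of $d$ that is consistent at every point of $\Theta$ exists if and only if (4) holds. When $p\ge1$, the same is true of $\beta$.*

## 5 Discussion

Under Assumptions 1–3, a single bounded-degree network reveals its latent dimension and separates observed from latent homophily. Example 1 shows that the absolutely continuous component is what distinguishes these models from the symmetric block model.

The results concern what can be learned in principle. We give no convergence rates, and we do not claim that the estimator or the net prior is practical. The required sample size may be very large near a singular law. Theorem 3 uses a prior that learns the latent distribution and keeps active eigenvalues away from zero. It makes no assertion about the uniform Stiefel prior and Laplace slab of Loyal and Chen.

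Unbounded positions, additive node effects, and dyadic covariates that are not functions of node attributes remain open. So does interval estimation for $\beta$ at bounded degree.

---

# Supplementary Material

## A Proofs of Main Results

Section A.1 proves identifiability, Section A.2 proves consistency, and Section A.3 proves the lower bound. Section A.4 collects auxiliary lemmas. Constants $C$ may change between lines and never depend on $n$. We abbreviate $\rho=\rho_n$ and $D=D_n$.

We repeatedly use the following *uniqueness principle*: an entire function on $\mathbb C^d$ that vanishes almost everywhere under a nonsingular measure on $\mathbb R^d$ is identically zero. This holds because the real zero set of a nonzero entire function is Lebesgue null.

### A.1 Proof of Theorem 1

Write $\omega=(a,z)$. Consider a kernel and its integral operator,

$$
K\{(a,z),(b,w)\}=c\,e^{\beta^\top x(a,b)+z^\top\Lambda w},\qquad \mathcal Kf(\omega)=\int K(\omega,\cdot)f\,dF,
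$$

where $c>0$. For a rooted marked tree $\tau$ with root mark $\varphi$ and branches $\tau_1,\dots,\tau_r$, define recursively

$$
f_\tau(a,z)=\varphi(a)\prod_{i=1}^r\mathcal Kf_{\tau_i}(a,z).
$$

These functions are continuous on $\mathcal A\times\mathbb R^d$. They form a countable family that contains $1$ and the coordinates of $a$, and that is closed under products and under $\mathcal K$. Put $\Phi=(f_\tau)_\tau$. Primes denote the corresponding objects for a second model.

Suppose $\int f_\tau\,dF=\int f'_\tau\,dF'$ for all $\tau$. Then $\Phi$ under $F$ and $\Phi'$ under $F'$ have bounded coordinates with equal mixed moments, so they have the same law. Let $\nu_\xi$ and $\nu'_\xi$ be the conditional laws of $F$ and $F'$ given $\Phi=\xi$ and $\Phi'=\xi$. Define

$$
h_1(\omega,\omega')=\int K(\omega,\cdot)\,d\nu_{\Phi'(\omega')},\qquad h_2(\omega,\omega')=\int K'(\cdot,\omega')\,d\nu'_{\Phi(\omega)}.
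$$

The next lemma is a marked form of one implication in Grebík and Rocha (2022). We include a direct proof.

**Lemma 1.** *Under this supposition, $h_1=h_2$ almost everywhere under $F\otimes F'$. Moreover, for every $\omega'\in\mathcal A\times\mathbb R^{d'}$, the element $h_2(\cdot,\omega')$ of $L^2(F)$ is determined by $\Phi'(\omega')$.*

*Proof.* Let $\mathcal H$ be the closed span of the $f_\tau$ in $L^2(F)$. By the Stone–Weierstrass theorem, it consists of all square-integrable functions of $\Phi$. For every $\omega'$, we have $h_2(\cdot,\omega')\in\mathcal H$ and

$$
\int h_2(\omega,\omega')f_\sigma(\omega)\,F(d\omega)=\mathcal K'f'_\sigma(\omega').
$$

The right side is a coordinate of $\Phi'(\omega')$, which proves the second claim.

Now expand $h_2(\cdot,\omega')$ in an orthonormal basis of $\mathcal H$ made of finite linear combinations of the $f_\sigma$. The coefficients lie in $\mathcal H'$, so $h_2\in\mathcal H\otimes\mathcal H'$. By symmetry, $h_1$ lies there too. Their inner products with $f_\sigma\otimes f'_\tau$ are $\int f'_\tau\,\mathcal K'f'_\sigma\,dF'$ and $\int f_\sigma\,\mathcal Kf_\tau\,dF$, respectively. Both equal the density of the tree obtained by joining the roots of $\sigma$ and $\tau$ with an edge. Hence $h_1=h_2$. ∎

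*Proof of Theorem 1.*

**Step 1: The covariate effects.** Apply Lemma 1 with $c=1/s_\theta(T_1)$ and $c'=1/s_{\theta'}(T_1)$. The attribute is part of $\Phi$, so $G=G'$ and conditioning on $\Phi$ fixes the attribute. By Fubini's theorem, for $G\otimes G$-almost every $(a,b)$,

$$
c\,e^{\beta^\top x(a,b)}\int e^{z^\top\Lambda w}\,\nu_{\Phi'(b,y)}(dw)=c'e^{\beta'^\top x(a,b)}\int e^{y^\top\Lambda'w}\,\nu'_{\Phi(a,z)}(dw)
$$

for $F_a\otimes F'_b$-almost every $(z,y)$. Both conditional laws are nonsingular by Assumption 3. Lemma 5 therefore gives

$$
c\,e^{\beta^\top x(a,b)}=c'e^{\beta'^\top x(a,b)}.
$$

By Assumption 2, $\beta=\beta'$ and $c=c'$.

It follows that $s_\theta=s_{\theta'}$. For a fixed tree, polynomial approximation lets us replace the product of marks by the continuous function $\prod_{uv}e^{-\beta^\top x(a_u,a_v)}$. The two models thus agree on $\mathbb E\prod_{uv\in T}e^{Z_u^\top\Lambda Z_v}$ for every unmarked tree.

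**Step 2: An entire kernel.** From now on, $F$ and $F'$ denote the marginal laws of the positions. We reuse the preceding construction with no attributes and $c=c'=1$. Put

$$
\langle z,w\rangle=z^\top\Lambda w,\qquad m(z)=\int e^{\langle z,w\rangle}F(dw).
$$

The function $m$ is a coordinate of $\Phi$. By Assumption 1, it is strictly convex, has minimum $m(0)=1$ with Hessian $\Lambda^2$, and tends to infinity with $\|z\|$. Each tree function has the form

$$
f_\tau(z)=\int e^{\langle z,u\rangle}\mu_\tau(du),
$$

where $\mu_\tau$ is the convolution of the compactly supported measures $f_{\tau_i}F$.

Lemmas 1 and 5 give an entire function $H$ on $\mathbb C^d\times\mathbb C^{d'}$ with

$$
H(z,y)=\int e^{\langle z,w\rangle}\nu_{\Phi'(y)}(dw)\quad\text{for }F'\text{-a.e. }y\text{ and all }z, \tag{5}
$$

$$
H(z,y)=\int e^{\langle y,w\rangle'}\nu'_{\Phi(z)}(dw)\quad\text{for }F\text{-a.e. }z\text{ and all }y. \tag{6}
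$$

Under the measure in (5), $f_\tau(w)=f'_\tau(y)$ almost surely. Under the measure in (6), $m'(w)=m(z)$ almost surely. These facts give the following identities almost everywhere, and the uniqueness principle extends them to all arguments:

$$
H(0,y)=1,\qquad \int H(z+u,y)\,\mu_\tau(du)=f'_\tau(y)H(z,y), \tag{7}
$$

$$
\int H(z,y)\,F'^{*r}(dy)=m(z)^r,\qquad r\ge1. \tag{8}
$$

By (6), the second claim of Lemma 1, and the uniqueness principle, the function $H(\cdot,y)$ depends on $y\in\mathbb R^{d'}$ only through $\Phi'(y)$.

**Step 3: Convolution powers.** Replace $z$ by $z+u$ in (8) and integrate against $\mu_\tau$. By (7),

$$
\int H(z,y)f'_\tau(y)\,F'^{*r}(dy)=\int e^{\langle z,w\rangle}f_\tau(w)\,F^{*r}(dw). \tag{9}
$$

Setting $z=0$ shows that $\Phi$ under $F^{*r}$ and $\Phi'$ under $F'^{*r}$ have the same law. Let $\nu^{(r)}_\xi$ be the conditional law of $F^{*r}$ given $\Phi=\xi$.

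Fix a real $z$. On the compact support of $F'^{*r}$, the function $H(z,\cdot)$ is continuous and constant on the fibers of the continuous map $\Phi'$. It is therefore a continuous function of $\Phi'$. By (9), it has the same inner product with every $f'_\tau$ as the function

$$
y\mapsto\int e^{\langle z,w\rangle}\nu^{(r)}_{\Phi'(y)}(dw).
$$

The two functions thus agree almost everywhere. Using rational $z$ and continuity, we conclude that for $F'^{*r}$-almost every $y$ there is a probability measure $\pi_y$ with

$$
H(z,y)=\int e^{\langle z,w\rangle}\pi_y(dw)\ \text{ for all }z,\qquad \operatorname{supp}\pi_y\subset\{w:m(w)=m'(y)\}. \tag{10}
$$

The set of $y$ admitting such a measure is closed. Indeed, the sublevel sets of $m$ are compact, so one can pass to a weak subsequential limit. Hence (10) holds on the support of every $F'^{*r}$. By Lemma 6, it holds for **every** $y\in\mathbb R^{d'}$. The same statement holds with the two models interchanged.

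**Step 4: Homogeneity.** Expand $H=\sum_{j,k}H_{jk}$, where $H_{jk}$ is homogeneous of degree $j$ in $z$ and degree $k$ in $y$. As $y\to0$, we have $m'(y)=1+O(\|y\|^2)$. By (10) and the properties of $m$, the measure $\pi_y$ is then supported within distance $O(\|y\|)$ of the origin. Consequently,

$$
\sum_kH_{jk}(z,y)=\frac1{j!}\int\langle z,w\rangle^j\,\pi_y(dw)=O(\|y\|^j).
$$

Thus $H_{jk}=0$ for $k<j$. By symmetry, $H_{jk}=0$ for $j<k$ as well.

It follows that $H(\gamma z,y)=H(z,\gamma y)$ for real $\gamma$. By uniqueness of Laplace transforms, $\pi_{\gamma y}$ is the image of $\pi_y$ under $w\mapsto\gamma w$. Therefore

$$
m(\gamma w)=m'(\gamma y)\qquad\text{for all }w\in\operatorname{supp}\pi_y\text{ and }\gamma\in\mathbb R. \tag{11}
$$

Comparing coefficients of $\gamma^2$ gives $\|\Lambda w\|^2=\|\Lambda'y\|^2$ on $\operatorname{supp}\pi_y$.

**Step 5: The dimension.** Let $V\sim N(0,\gamma I_d)$ and $V'\sim N(0,\gamma I_{d'})$ be independent, with $\gamma>0$ small. By (10), $H$ is positive at real arguments, so we may integrate in either order. Integrating over $V$ first gives

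$$
\mathbb EH(V,V')=\mathbb E\int e^{\gamma\|\Lambda w\|^2/2}\,\pi_{V'}(dw)=\mathbb E\,e^{\gamma\|\Lambda'V'\|^2/2}=\prod_{h=1}^{d'}\{1-\gamma^2(\lambda'_h)^2\}^{-1/2}.
$$

Integrating over $V'$ first gives the corresponding product for $\Lambda$. Hence

$$
\prod_{h=1}^{d}(1-\gamma^2\lambda_h^2)=\prod_{h=1}^{d'}\{1-\gamma^2(\lambda'_h)^2\}
$$

as polynomials in $\gamma$. Their degrees give $d=d'$, and their roots give the absolute eigenvalues.

Finally, (8) with $r=1$ and (10) give $F=\int\pi_y\,F'(dy)$. By (11), $\int m(\gamma w)F(dw)=\int m'(\gamma y)F'(dy)$. These are the moment generating functions of the two residual effects. ∎

### A.2 Proofs of Theorem 2 and Theorem 3

Let $N(T)$ be the average in (3) with $\rho$ in place of $\bar Y$. Then $\hat t(T)=N(T)/N(T_1)^{e(T)}$. The following calculation is a quantitative version of one in Bickel, Chen, and Levina (2011).

**Lemma 2.** *For $\rho$ small enough, uniformly over $\theta\in\Theta_M$, $1\le k\le n/4$, and $T\in\mathbb T_k$,*

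$$
|\mathbb EN(T)-s_\theta(T)|\le C^k\rho,\qquad \operatorname{Var}N(T)\le n^{-1}(Ck)^{Ck}(1+D^{-1})^k.
$$

*Proof.* The first bound follows from (2) and conditional independence. Embeddings with disjoint images give independent terms. The fraction of pairs of embeddings sharing exactly $j\ge1$ nodes is at most $\{2(k+1)^2/n\}^j$. The common edges of such a pair form a forest, so there are at most $j-1$ of them. By (2), the product of the two terms has expectation at most $C^k\rho^{1-j}$. Sum over $j\le k+1$, using $n^{-j}\rho^{1-j}=n^{-1}D^{1-j}$. ∎

*Proof of Theorem 2.* Put $\kappa=\{\log(1/\rho)/\log(e+1/D)\}^{1/2}$ and $k=\lceil2\kappa\rceil$. By (4) and $\rho\to0$,

$$
\kappa\to\infty,\qquad k\log k+k\log(e+1/D)=o(\log n),\qquad k=O\{\sqrt{\log(1/\rho)}\}.
$$

There are at most $(Ck)^{Ck}=n^{o(1)}$ trees in $\mathbb T_k$, and each variance in Lemma 2 is at most $n^{-1+o(1)}$. By Chebyshev's inequality, all the $N(T)$, $T\in\mathbb T_k$, lie within $n^{-1/4}$ of their means with probability tending to one. On this event, for large $n$, we have $\bar Y\asymp\rho$, $\kappa/2\le\hat k\le k$, and

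$$
\max_{T\in\mathbb T_k}|\hat t(T)-t_{\theta_0}(T)|\le C^k(\rho+n^{-1/4})=o(1/k).
$$

Choose $M_0$ with $\theta_0\in\Theta_{M_0}$. On the same event, $\theta_0$ satisfies the constraint in step 2 of the estimator. Hence $\hat\theta\in\Theta_{M_0}$ and

$$
\max_{T\in\mathbb T_{\hat k}}|t_{\hat\theta}(T)-t_{\theta_0}(T)|\le2/\hat k.
$$

By Lemma 7, the sets

$$
\Big\{\theta\in\Theta_{M_0}\setminus\mathcal N_\delta:\max_{T\in\mathbb T_j}|t_\theta(T)-t_{\theta_0}(T)|\le2/j\Big\}
$$

are compact, and they decrease in $j$. Their intersection is empty by Theorem 1, so they are empty for all large $j$. Since $\hat k\to\infty$ in probability, the result follows. ∎

*Proof of Theorem 3.* We follow the testing strategy of Schwartz (1965). Write $\mathbb P_{\alpha,\theta}$ for the law of the data with intercept $\alpha$, and $p_{\alpha,\theta}$ for its mass function. The statistics $N(T)$ always use the true $\rho$.

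*Separation.* Choose $C_0$ so that, for large $n$ and every $\theta\in\Theta_M$, all edge probabilities exceed $4s_{\theta_0}(T_1)\rho$ when $\alpha>\alpha_n+C_0$ and are below $s_{\theta_0}(T_1)\rho/4$ when $\alpha<\alpha_n-C_0$.

For $|v|\le C_0$ and $\theta\in\Theta_M\setminus\mathcal N_\delta$, the sequence $\{e^{v\,e(T)}s_\theta(T)\}_T$ differs from $\{s_{\theta_0}(T)\}_T$. Otherwise $t_\theta=t_{\theta_0}$, contrary to Theorem 1. By compactness, there are fixed $k\ge1$ and $0<\zeta<s_{\theta_0}(T_1)/2$ such that the two sequences always differ by at least $3\zeta$ somewhere on $\mathbb T_k$.

Put $\Delta=(1+D)\log n$. Let $\mathcal E$ be the event that all degrees are at most $\Delta$ and $|N(T)-s_{\theta_0}(T)|\le\zeta$ for all $T\in\mathbb T_k$. Lemma 2 and a binomial tail bound give $\mathbb P_0(\mathcal E)\to1$. We claim that

$$
\sup_{\alpha\in\mathbb R,\ \theta\in\Theta_M\setminus\mathcal N_\delta}\mathbb P_{\alpha,\theta}(\mathcal E)\le\exp\{-n^{1-o(1)}\}. \tag{12}
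$$

If $|\alpha-\alpha_n|>C_0$, Chernoff's inequality for the number of edges gives the bound $e^{-nD/C}$.

Otherwise, define $\mathcal E'$ like $\mathcal E$, but with centers $e^{(\alpha-\alpha_n)e(T)}s_\theta(T)$. Then $\mathbb P_{\alpha,\theta}(\mathcal E')\ge1/2$ uniformly for large $n$. When degrees are at most $\Delta$, a node belongs to at most $(k+1)\Delta^{e(T)}$ embedded copies of $T$. So if two such data sets differ only in the attributes and incident edges of $r$ nodes, their values of $N(T)$ differ by at most $Cr(\Delta/D)^k/n$. Passing from $\mathcal E'$ to $\mathcal E$ therefore requires changing at least $r_n=n^{1-o(1)}$ nodes.

Let $f$ be the least number of nodes that must be changed to reach $\mathcal E$. Generate the data from $n$ independent blocks, the $i$-th containing $(A_i,Z_i)$ and the uniform variables that decide the edges to earlier nodes. Changing one block changes $f$ by at most one. The inequality of McDiarmid (1989) then bounds each tail of $f-\mathbb Ef$ at distance $u$ by $e^{-2u^2/n}$. Since $f=0$ on $\mathcal E$ and $f\ge r_n$ on $\mathcal E'$,

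$$
\mathbb P_{\alpha,\theta}(\mathcal E)\,\mathbb P_{\alpha,\theta}(\mathcal E')\le e^{-r_n^2/n}.
$$

This proves (12).

*The denominator.* Take $\epsilon=n^{-1/(L+1)}$. Let $\mathcal U$ be the product of $\{|\alpha-\alpha_n|\le\epsilon\}$ and the set in Condition 1. Its prior mass is at least $\exp(-\epsilon^{-L}-C\log^2n)$.

Because $\mathcal A$ is finite, on $\mathcal U$ we have $\mathrm{KL}(G_0,G)\le C\epsilon$, and $W_1(F_{0,a},F_a)\le C\epsilon$ whenever $G_0(\{a\})>0$. Couple the positions optimally given the attributes. The two linear predictors of an edge then have mean squared difference at most $C\epsilon$. The Kullback–Leibler divergence between its two Bernoulli laws is at most $C\rho$ times the squared difference. By joint convexity of the divergence,

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_{\alpha,\theta})\le Cn(1+D)\epsilon=n^{L/(L+1)+o(1)}.
$$

Fix $b\in(L/(L+1),1)$. Apply Jensen's inequality on $\mathcal U$, the bound $\mathbb E_0\{\log(p_0/p)\}_+\le\mathrm{KL}(p_0,p)+1$, and Markov's inequality. With probability tending to one, the prior integral of $p_{\alpha,\theta}/p_0$ is at least $e^{-n^b}$. By Fubini's theorem and (12),

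$$
\mathbb E_0\,\Pi(\mathcal N_\delta^c\mid A_{1:n},Y)\le o(1)+\exp\{n^b-n^{1-o(1)}\}\to0.\qquad∎
$$

### A.3 Proof of Theorem 4

Since $\Theta$ is nonempty, the values of $x$ affinely span $\mathbb R^p$. Assumption 2 therefore holds for the uniform law $G$ on some finite set of attributes, which we call *colors*. Fix this $G$. For a graph $B$ with colored vertices, put

$$
s(B)=\mathbb E\Big[\prod_{uv\in B}K_{uv}\ \Big|\ \text{colors}\Big],\qquad K_{uv}=e^{\beta^\top x(A_u,A_v)+Z_u^\top\Lambda Z_v}.
$$

Theorem 4 follows from the next two lemmas, with $k=\ell^2$.

**Lemma 3.** *For every $k$ there are a ball $\mathcal B$ around zero and parameters $\theta_{d,\beta}\in\Theta$, for $d\ge1$ and $\beta\in\mathcal B$, that all have attribute law $G$ and agree on $s(T)$ for every colored tree with at most $k$ edges.*

*Proof.* Start with $d=1$, $\lambda_1=1$, and $\beta=0$, postponing the variance normalization. For each color $a$, let $F_a^\circ$ be a centered law with density part $1/4$ on $[-1,1]$ and its remaining mass on infinitely many atoms $z_{aj}\in(-1,1)$. Choose all the $z_{aj}$ linearly independent over $\mathbb Q$.

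A rooted colored tree $\tau$, with the color of its root forgotten, is a multiset of branches $(b,\sigma)$, where $b$ is the color of the child. Define

$$
f_\tau(z)=\prod_{(b,\sigma)\in\tau}\int e^{zw}f_\sigma(w)\,F_b^\circ(dw).
$$

This is the Laplace transform of the convolution $\mu_\tau$ of the measures $f_\sigma F_b^\circ$.

We show by induction on height that the $f_\tau$ are linearly independent. The case of height zero is trivial. Consider finitely many trees, whose branch functions $f_\sigma$ are independent by induction. The atoms of each color have an accumulation point. So for some $J$ and every $b$, the vectors $\{f_\sigma(z_{bj})\}_{j\le J}$ are independent. Hence the linear forms

$$
L_{b,\sigma}=\sum_{j\le J}F_b^\circ(\{z_{bj}\})f_\sigma(z_{bj})X_{bj}
$$

in indeterminates $X_{bj}$ are independent. By rational independence, the mass of $\mu_\tau$ at $\sum_{b,\,j\le J}n_{bj}z_{bj}$ is the coefficient of $\prod X_{bj}^{n_{bj}}$ in $\prod_{(b,\sigma)\in\tau}L_{b,\sigma}$. Distinct monomials in independent linear forms are linearly independent, which completes the induction.

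Now perturb each $F_a^\circ$ by $h_a(z)\,dz$, where $h_a$ is bounded, supported on $[-1,1]$, and orthogonal to $1$ and $z$. The derivative of $s(T)$ in this direction is

$$
\sum_{v\in T}\int f_{(T,v)}(z)\,h_{\operatorname{color}(v)}(z)\,dz,
$$

where $(T,v)$ is $T$ rooted at $v$. We claim that this derivative is onto, as $T$ ranges over the isomorphism classes with $1\le e(T)\le k$.

Suppose coefficients $c_T$ annihilate its range. Then, for each $a$, the function $\sum_Tc_T\sum_{v:\operatorname{color}(v)=a}f_{(T,v)}$ is affine on $[-1,1]$, and hence on $\mathbb C$. It is bounded on the imaginary axis, so it is constant. The constant $1$ is the function of the one-vertex tree, and for a fixed root color different $T$ give different rooted trees. Linear independence forces every $c_T$ to vanish, proving the claim.

Restrict to finitely many directions $h$ on which the derivative is invertible. By the implicit function theorem, every vector sufficiently near the original $\{s(T)\}$ is attained, for every $\beta$ in a fixed ball $\mathcal B$, by a perturbation with $|h_a|\le1/8$.

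Given $d$, append $d-1$ independent coordinates, uniform on $[-\eta,\eta]$, with eigenvalue one. This multiplies each $s(T)$ by a factor that does not depend on $h$ or $\beta$ and tends to one as $\eta\to0$. For small $\eta$, choose the perturbation that restores the original values exactly. Finally, rescale each coordinate to unit variance and absorb the scales into $\Lambda$. The resulting parameter lies in $\Theta$. ∎

The next proof adapts the induction on ratios of partition functions used in cluster expansions (Dobrushin, 1996).

**Lemma 4.** *Let $D\le n^{-\epsilon}$, and let $\ell>1/\epsilon$ be an integer. Suppose two parameters in $\Theta$ have attribute law $G$ and agree on $s(T)$ for all colored trees with at most $\ell^2$ edges. Then the total variation distance between their data laws tends to zero.*

*Proof.* Condition on the colors. All bounds below are uniform in them. By (2), replacing the edges by $\operatorname{Bernoulli}(\rho K_{ij})$ variables costs $O(D^2)$ in total variation.

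The expected number of trees with $\ell$ edges is $O(nD^\ell)=o(1)$. The expected number of cycles of length at most $\ell$ is $O(D^3)$. It therefore suffices to show that the ratio of the two probabilities of $\mathcal G$ tends to one, uniformly over forests $\mathcal G$ whose components have at most $\ell$ vertices.

For a union $V$ of components of $\mathcal G$, let $\mathcal G_V$ and $Y_V$ be the induced graphs, and put

$$
\Xi(V)=\frac{\mathbb P(Y_V=\mathcal G_V)}{\rho^{e(\mathcal G_V)}s(\mathcal G_V)},\qquad \Xi(\emptyset)=1.
$$

The denominator is the same in both models. For a component $U\subset V$, let $R(V,U)=\Xi(V)/\Xi(V\setminus U)$. Deleting the at most $\ell n$ non-edge factors $1-\rho K_{ij}$ that touch $U$ turns $\Xi(V)$ into $\Xi(V\setminus U)$. Hence $1/2\le R(V,U)\le1$ for large $n$.

Expand the product of all non-edge factors, and group the terms by the connected component $B$ that contains $U$. This gives

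$$
R(V,U)=\sum_Bw(B)\frac{\Xi(V\setminus V_B)}{\Xi(V\setminus U)},\qquad w(B)=(-\rho)^j\frac{s(B)}{s(\mathcal G_{V_B})}. \tag{13}
$$

Here $B$ has vertex set $V_B$ and is formed by adding $j$ edges to $U$ and to $i$ other components in $V$. Note that $|w(B)|\le(C\rho)^j$.

Contracting the components gives a multigraph of maximum degree at most $\ell n$. It has at most $(e\ell n)^i$ trees with $i$ edges through $U$. Thus the trees $B$ with a given $i$ have total absolute weight at most $(CD)^i$. Every other $B$ arises from such a tree by adding a nonempty subset of at most $P=\min\{\ell^2(i+1)^2,\ n\ell(i+1)\}$ pairs. These graphs have total absolute weight at most

$$
(CD)^i\{(1+C\rho)^P-1\}\le(CD)^i\,C\rho\,\ell^2(i+1)^2e^{CD\ell(i+1)}\le C'\rho\,(C'D)^i.
$$

Let $\Delta_R=\max_{V,U}|R(V,U)-R'(V,U)|$. The ratio in (13) is a product of $i$ reciprocals of values of $R$. It is therefore at most $2^i$, and it differs between the two models by at most $i2^{i+1}\Delta_R\le4^i\Delta_R$. For $i=0$ it equals one in both models.

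The weights $w(B)$ agree when $B$ is a tree with $i<\ell$. Subtracting the two versions of (13) now yields

$$
\Delta_R\le C(D^\ell+\rho)+CD\,\Delta_R.
$$

Hence $n\Delta_R=O(nD^\ell+D)\to0$. The ratio of the two probabilities of $\mathcal G$ is a product of at most $n$ factors $R/R'$, so it tends to one uniformly. ∎

### A.4 Auxiliary Lemmas

The first lemma is a cross theorem in the tradition of Bernstein and Siciak (1969). We prove the form that we need.

**Lemma 5.** *Let $\mu$ and $\mu'$ be compactly supported nonsingular probability measures on $\mathbb R^d$ and $\mathbb R^{d'}$. Let $(\sigma_y)$ and $(\sigma'_z)$ be measurable families of measures, supported in fixed balls of $\mathbb R^d$ and $\mathbb R^{d'}$, with total masses $c$ and $c'$. Suppose*

$$
\int e^{z^\top w}\sigma_y(dw)=\int e^{y^\top w}\sigma'_z(dw)\qquad\text{for }\mu\otimes\mu'\text{-a.e. }(z,y).
$$

*Then there is an entire function $H$ on $\mathbb C^d\times\mathbb C^{d'}$ that equals the left side for $\mu'$-almost every $y$ and all $z$, and equals the right side for $\mu$-almost every $z$ and all $y$. In particular, $c=H(0,0)=c'$.*

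*Proof.* The case $d=d'=0$ is trivial. Call the common value $h(z,y)$. Let $P_k$ and $P'_k$ be the orthogonal projections onto polynomials of degree less than $k$ in $L^2(\mu)$ and $L^2(\mu')$. Taylor expansion of the left side in $z$ gives $\|h-(P_k\otimes I)h\|_2\le C^k/k!$. Expanding the right side gives the same bound in $y$. Thus the polynomials $h_k=(P_k\otimes P'_k)h$ satisfy

$$
\|h-h_k\|_2\le2C^k/k!. \tag{14}
$$

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^N$ is a convex body and $E\subset Q$ has positive Lebesgue measure, then every real polynomial $P$ satisfies

$$
\sup_Q|P|\le(4N|Q|/|E|)^{\deg P}\sup_E|P|.
$$

The measure $\mu\otimes\mu'$ dominates a positive multiple of Lebesgue measure on some bounded set of positive measure. By Chebyshev's inequality, $|P|\le C\|P\|_2$ on at least half of that set. Apply the Remez inequality on a cube containing it. Then apply, in each coordinate after rescaling, Bernstein's bound $|P(\zeta)|\le(1+2|\zeta|)^{\deg P}\sup_{[-1,1]}|P|$ for $\zeta\in\mathbb C$. On each bounded set $\Omega\subset\mathbb C^{d+d'}$, this gives

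$$
\sup_\Omega|P|\le C_\Omega^{1+\deg P}\|P\|_2.
$$

The polynomial $h_{k+1}-h_k$ has degree at most $2k$. By (14), $h_k$ therefore converges locally uniformly to an entire function $H$, and $H=h$ almost everywhere. Fubini's theorem and the uniqueness principle give the two representations. They show that $H(0,y)=c$ and $H(z,0)=c'$ almost everywhere, and hence everywhere. ∎

**Lemma 6.** *If $F$ is a compactly supported, centered, nonsingular probability measure on $\mathbb R^d$, then $\bigcup_{r\ge1}\operatorname{supp}F^{*r}=\mathbb R^d$.*

*Proof.* The union is the additive semigroup $\Gamma$ generated by $S=\operatorname{supp}F$. Since $S$ has positive Lebesgue measure, Steinhaus's theorem gives a ball $B(v,\delta)\subset S+S$. Hence $B(kv,k\delta)\subset\Gamma$ for every $k\ge1$.

The law $F$ is centered and is not carried by a hyperplane, so the origin is interior to the convex hull of $S$. Finitely many points of $S$ therefore generate $\mathbb R^d$ by nonnegative combinations. Rounding the coefficients down shows that every vector lies within a fixed distance $C$ of $\Gamma\cup\{0\}$.

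Given $y$, choose $k>C/\delta$ and $u\in\Gamma\cup\{0\}$ within $C$ of $y-kv$. Then $y-u\in B(kv,k\delta)\subset\Gamma$, so $y\in\Gamma$. ∎

**Lemma 7.** *Give $d$ the discrete topology and $F$ the weak topology. Then $\Theta_M$ is compact, and $s_\theta(T)$ and $t_\theta(T)$ are continuous on it.*

*Proof.* All the laws lie on fixed compact sets, and the integrands defining $s_\theta$ are continuous. The only point to check is that Assumption 3 is a closed condition. It is equivalent to the existence of a measure $\mu$ with $\mu\le F$, with $\mu\le M\,G\otimes\mathrm{Leb}$, and with attribute marginal at least $G/M$. Along a weakly convergent sequence of laws $F$, these measures have a weakly convergent subsequence. All three inequalities pass to the limit. ∎
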